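\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\C}{\mathbb C}
\newcommand{\W}{\mathbb W}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\cop}{\mathcal{COP}(p)}
\newcommand{\cp}{\mathcal{CP}(p)}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trace}{trace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
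\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Defining equations for the complementarity set of the copositive cone:
an exact criterion and generic validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The complementarity set of the cone of copositive $p\times p$ matrices consists of the pairs $(X,U)$ in which $X$ is copositive, $U$ is completely positive and $\trace(XU)=0$. Under three assumptions, Kostyukova described this set near a given pair by independent bi-linear equations in extended variables, and suggested that two of the assumptions could be weakened.

We allow redundant equations to be deleted and replace these two assumptions by conditions which, together with the third, are necessary and sufficient. We deduce that the description is valid outside a closed subset of codimension at least one, whereas the original assumptions fail on a non-empty open subset for every $p\ge3$. We also give weaker assumptions that can be verified by linear algebra.
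\end{abstract}

\noindent\textbf{AMS classification:} 90C25, 90C31, 90C33, 15B48

\section{Introduction}\label{S1}

For a closed convex cone $\K$ in an $n$-dimensional Euclidean space, with dual cone $\K^*$, the complementarity set is
\[
\C(\K):=\{(x,u):x\in\K,\ u\in\K^*,\ \langle x,u\rangle=0\}.
\]
It is an $n$-dimensional topological manifold \cite{RNPA}. Explicit equations for it turn the optimality conditions of a linear problem over $\K$ into a square system, to which Newton's method and the implicit function theorem can be applied. The standard example is the equation $XU+UX=0$ of semidefinite programming \cite{AHO}.

For the cones $\cop$ and $\cp$ of copositive and completely positive matrices, there are too few bi-linear identities in the original variables \cite{GT}. Kostyukova \cite{K} overcame this locally. Given $(X^0,U^0)\in\C(\cop)$, she attached an additional matrix variable and an equation of semidefinite type to each maximal polytope of zeros of $X^0$. She proved that these equations are independent and describe $\C(\cop)$ near $(X^0,U^0)$ under three assumptions: strict complementarity j), a linear independence condition jj), and a positivity condition jjj) at the zeros of $X^0$. In \cite[Section 6]{K} she suggested that jj) and jjj) can be relaxed. We know of no later result that does so.

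In this paper we find exactly the pairs near which her system describes $\C(\cop)$ and reduces to independent equations. We call them regular. The results are as follows.
\begin{itemize}
\item A pair is regular if and only if j) holds and an explicit algebraic set through $X^0$ has the largest possible dimension and lies locally in $\cop$. Equivalently, certain principal submatrices of $X$ have constant rank as $(X,U)$ varies in $\C(\cop)$ near the pair (Theorem \ref{main}).
\item All pairs outside a closed subset of codimension at least one are regular (Theorem \ref{generic}). In contrast, jj) and jjj) both fail on a non-empty open subset of $\C(\cop)$ for each $p\ge3$. There are even open sets of regular pairs on which $X$ has $3^{p/3}$ isolated normalized zeros.
\item At a regular pair there are as many independent bi-linear equations as additional variables, after a linear restriction of the latter (Theorem \ref{square}). This gives a nonsingular square system for almost every copositive program whose optimality conditions are solvable (Corollary \ref{programs}).
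\item Assumptions jj) and jjj) can be replaced by strictly weaker ones that are still verifiable by linear algebra (Theorem \ref{check}). Assumption j) is necessary for any smooth description (Proposition \ref{jnec}).
\end{itemize}

Two other lines of work are close to ours. For semialgebraic problems, the generic existence of an identifiable manifold and the resulting smooth dependence of solutions on the data are due to Bolte, Daniilidis and Lewis \cite{BDL} and Drusvyatskiy, Ioffe and Lewis \cite{DIL}. Drusvyatskiy and Lewis \cite{DL} relate such a manifold to the graph of the normal cone. These general results do not supply equations, but we borrow their viewpoint and their dimension counts. For the copositive cone, Hildebrand used rank conditions on submatrices to describe particular families of matrices \cite{H17}, and showed that the matrices with a given extended minimal zero support set form a relatively open subset of an algebraic set \cite{H20}. We work with maximal supports, as in \cite{K}, and with pairs $(X,U)$.

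Section \ref{S2} states the problem and Section \ref{S3} prepares the tools. The criterion and its generic validity are proved in Section \ref{S4}. Section \ref{S5} deals with independence of the equations, and Section \ref{S6} with verifiable conditions and examples. Three technical propositions are left to the appendix.

\section{Problem statement}\label{S2}

Put $P=\{1,\dots,p\}$ and $p_*=p(p+1)/2$, and let $e_k$, $k\in P$, be the unit vectors of $\R^p$. The space $\Sy(p)$ of symmetric matrices carries the inner product $X\bullet U=\trace(XU)$. All norms are Euclidean. We write
\[
\cop=\{X\in\Sy(p):t^\top Xt\ge0\ \forall t\in\R^p_+\},\quad
\cp=\cone\{tt^\top:t\in\R^p_+\},\quad \C=\C(\cop).
\]
For $I\subset P$, let $\R^I$ and $\Sy(I)$ be the spaces of vectors and symmetric matrices indexed by $I$. We embed them in $\R^p$ and $\Sy(p)$ by padding with zeros, but the kernel, eigenvalues and definiteness of a matrix in $\Sy(I)$ always refer to $\R^I$. The principal submatrix of $X$ on $I$ is $X_I$. We put $u\odot v=(uv^\top+vu^\top)/2$ and, for a subspace $H\subset\R^p$,
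\[
\Sym(H):=\spn\{tt^\top:t\in H\}.
\]
If $u_1,\dots,u_h$ is a basis of $H$, then $u_a\odot u_b$, $a\le b$, is a basis of $\Sym(H)$.

An equality or inclusion of sets holds \emph{near} a point if it holds after intersection with some neighborhood of that point. Manifolds are embedded and have no boundary. The sets $\cop$, $\cp$ and $\C$ are semialgebraic, and we use the dimension theory of such sets \cite[Chapter 2]{BCR}. In particular, a semialgebraic set $A$ is a finite disjoint union of semialgebraic analytic manifolds, semialgebraic maps do not increase dimension, and $\dim(\overline A\setminus A)<\dim A$ if $A\ne\emptyset$. The local dimension of $A$ at $x$ is denoted by $\dim_xA$.

A \emph{zero} of $X\in\cop$ is a non-zero $t\in\R^p_+$ with $t^\top Xt=0$; it is \emph{normalized} if its entries sum to one. A zero with support $I$ is a local minimizer of the form on $\R^I$, so
\begin{equation}\label{zero}
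X_It=0,\qquad X_I\succeq0 .
\end{equation}

Fix $(X^0,U^0)\in\C$, and let $P_*(s)$, $s\in S$, be the inclusion-maximal supports of zeros of $X^0$. These are the sets used in \cite{K}; see \cite[Proposition 3, Corollaries 3 and 4]{KT}. For $X\in\Sy(p)$ write $X(s):=X_{P_*(s)}$, and set
\begin{gather*}
H(s):=\ker X^0(s),\qquad r(s):=\rank X^0(s),\qquad L(s):=\Sym(H(s)),\\
L:=\sum_{s\in S}L(s),\qquad d:=\dim L,\qquad \delta:=\sum_{s\in S}\dim L(s)-d .
\end{gather*}
By \eqref{zero}, $X^0(s)\succeq0$, and the zeros supported in $P_*(s)$ are the non-zero vectors of $H(s)\cap\R^p_+$. Those with support exactly $P_*(s)$ form a non-empty open subset of $H(s)$. Hence the cone $\F(s):=\cone\{tt^\top:t\in H(s)\cap\R^p_+\}$ spans $L(s)$, and
\begin{equation}\label{face}
\F:=\{U:(X^0,U)\in\C\}=\sum_{s\in S}\F(s),\qquad \spn\F=L .
\end{equation}

Let $\W:=\prod_{s\in S}\Sy(P_*(s))$ and $m:=\dim\W$. The system of \cite{K} consists of the $m$ bi-linear equations
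\begin{equation}\label{bil}
X(s)W(s)+W(s)X(s)=0\quad\forall s\in S
\end{equation}
in $(X,W)\in\Sy(p)\times\W$, together with the linear relation
\begin{equation}\label{lin}
U=\sum_{s\in S}W(s).
\end{equation}
Denote the solution set of \eqref{bil} by $\Sigma$, and put $\pi(X,W):=(X,\sum_sW(s))$.

\begin{definition}\label{reg}
The pair $(X^0,U^0)$ is \emph{regular} if there is $z^0=(X^0,W^0)\in\Sigma$ with $\pi(z^0)=(X^0,U^0)$ such that
\begin{itemize}
\item[(D1)] near $z^0$, system \eqref{bil} is equivalent to a subsystem of its scalar equations whose gradients at $z^0$ are linearly independent;
\item[(D2)] $\pi$ maps every sufficiently small neighborhood of $z^0$ in $\Sigma$ onto a neighborhood of $(X^0,U^0)$ in $\C$.
\end{itemize}
\end{definition}

In our notation the assumptions of \cite{K} read as follows.

\medskip
\emph{Assumption j):} $U^0\in\ri\F$.

\emph{Assumption jj):} the sum of the spaces $L(s)$ is direct, that is, $\delta=0$.

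\emph{Assumption jjj):} $(X^0t)_k>0$ whenever $s\in S$, $t$ is a zero of $X^0$ supported in $P_*(s)$, and $k\notin P_*(s)$.
\medskip

Theorems 4.1--4.3 and Proposition 5.1 of \cite{K}, with their proofs, show that j)--jjj) imply regularity, all $m$ equations being independent. We do not use this result. Our goal is to determine all regular pairs.

If $S=\emptyset$, then $X^0$ is interior to $\cop$ and $\C$ is locally given by $U=0$. The pair is then regular, and the results below hold with an empty system \eqref{bil}. In the proofs we assume $S\neq\emptyset$.

\section{Auxiliary constructions and results}\label{S3}

We first record a standard consequence of Moreau's decomposition.

\begin{lemma}\label{moreau}
Let $\K\subset\Sy(p)$ be a closed convex cone. The map $(X,U)\mapsto X-U$ is a homeomorphism of $\C(\K)$ onto $\Sy(p)$. Let $\Lambda\subset\Sy(p)\times\Sy(p)$ be a $p_*$-dimensional manifold and $y\in\Lambda\cap\C(\K)$. If one of the sets $\Lambda$, $\C(\K)$ is contained in the other near $y$, then they coincide near $y$.
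\end{lemma}

\begin{proof}
By \cite{Mor}, the inverse map sends $Z$ to the pair formed by the projections of $Z$ onto $\K$ and of $-Z$ onto $\K^*$, and so is continuous. The second statement follows from Brouwer's invariance of domain.
\end{proof}

The central object of the paper is the set
\[
\M:=\{X\in\Sy(p):\rank X(s)\le r(s)\ \ \forall s\in S\}.
\]
To write local equations for it, choose $B(s)\subset P_*(s)$ with $|B(s)|=r(s)$ and $X^0_{B(s)}\succ0$, and put $D(s)=P_*(s)\setminus B(s)$. For $X$ near $X^0$ and $a\in D(s)$, let $\rho_a(s,X)$ be the unique vector $\rho\in e_a+\R^{B(s)}$ with $(X\rho)_k=0$ for all $k\in B(s)$. Let $R_s(X)$ be the matrix with these columns. Then
\[
G_s(X):=R_s(X)^\top XR_s(X)
\]
is the Schur complement of $X_{B(s)}$ in $X(s)$. It is rational in $X$, and $X(s)$ is congruent to $X_{B(s)}\oplus G_s(X)$. Thus, near $X^0$,
\[
X\in\M\iff G_s(X)=0\ \ \forall s\in S\iff \rank X(s)=r(s)\ \ \forall s\in S .
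\]
For such $X$ we have $X(s)\succeq0$, and the columns of $R_s(X)$ form a basis of $\ker X(s)$.

The derivatives of $\rho_a(s,X)$ lie in $\R^{B(s)}$, and $X\rho_b(s,X)$ vanishes on $B(s)$. Therefore
\begin{equation}\label{grad}
\nabla(G_s)_{ab}(X)=\rho_a(s,X)\odot\rho_b(s,X).
\end{equation}
For $X\in\M$, these gradients with $a\le b$ form a basis of $\Sym(\ker X(s))$.

Among the entries of all the $G_s$, select $g_1,\dots,g_d$ whose gradients at $X^0$ form a basis of $L$. Identify $\Sy(p)$ with $\R^{p_*}$, and let $\Gamma(X)$ be the $p_*\times d$ matrix with columns $\nabla g_i(X)$. Split its rows into blocks $\Gamma_1(X)$ and $\Gamma_2(X)$ so that $\Gamma_1(X^0)$ is square and invertible, and split $U$ into $(u_1,u_2)$ in the same way. Fix an open ball $\mathcal O$ around $X^0$ on whose closure all $X_{B(s)}$ are positive definite and $\Gamma_1(X)$ is invertible. Define
\begin{gather*}
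\N:=\{X\in\mathcal O:g_1(X)=\dots=g_d(X)=0\},\qquad
L_X:=\spn\{\nabla g_1(X),\dots,\nabla g_d(X)\},\\
\Lambda:=\{(X,U):X\in\N,\ U\in L_X\}.
\end{gather*}
The set $\N$ is an analytic manifold of dimension $p_*-d$ containing $\M\cap\mathcal O$, and $\Lambda$ is its normal bundle. In $\mathcal O\times\Sy(p)$ the set $\Lambda$ is given by the $p_*$ rational equations
\begin{equation}\label{rational}
g_1(X)=\dots=g_d(X)=0,\qquad u_2=\Gamma_2(X)\Gamma_1(X)^{-1}u_1 .
\end{equation}
Their gradients are independent, so $\Lambda$ is an analytic manifold of dimension $p_*$. By \eqref{face} it contains $(X^0,U^0)$.

\begin{lemma}\label{dim}
We have $\dim_{X^0}\M\le p_*-d$, with equality if and only if $\M=\N$ near $X^0$.
\end{lemma}

\begin{proof}
The inequality and the ``if'' part are clear. If equality holds, then $\M$ contains a non-empty open subset of the connected component of $\N$ through $X^0$. The analytic functions $G_s$ vanish on this subset, and hence on the whole component.
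\end{proof}

The following two conditions will take the place of jj) and jjj). Both involve $X^0$ only.

\medskip
\emph{Assumption k):} $\dim_{X^0}\M=p_*-d$.

\emph{Assumption kk):} $\M\subset\cop$ near $X^0$.
\medskip

The next lemma uses strictly positive factorizations, an idea taken from \cite[Propositions 3.3 and 3.5]{K}.

\begin{lemma}\label{cp}
Let $W^0(s)\in\ri\F(s)$. Then $W^0(s)$ is positive definite on $H(s)$. If $X\in\M$ is close to $X^0$ and $W(s)\in\Sym(\ker X(s))$ is close to $W^0(s)$, then $W(s)\in\cp$.
\end{lemma}

\begin{proof}
Let $\F^\circ$ be the convex cone generated by the matrices $tt^\top$, where $t$ is a zero of $X^0$ with support $P_*(s)$. It spans $L(s)$ and is dense in $\F(s)$, so it contains $\ri\F(s)$ \cite[Theorem 6.3]{Roc}. Take finitely many of its generators that span $L(s)$. Subtracting a small positive multiple of their sum from $W^0(s)$ leaves a matrix of $\ri\F(s)$. Consequently
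\[
W^0(s)=\sum_i\alpha_it_it_i^\top,\qquad\alpha_i>0,
\]
where the $t_i\in H(s)$ are positive on $P_*(s)$ and the $t_it_i^\top$ span $L(s)$. This gives the first statement.

For $X\in\M$ near $X^0$, let $t_i(X)$ be the orthogonal projection of $t_i$ onto $\ker X(s)$. It is continuous in $X$ and positive on $P_*(s)$. A fixed subfamily of the matrices $t_i(X)t_i(X)^\top$ is a basis of $\Sym(\ker X(s))$. The coordinates of $W(s)-\sum_i\alpha_it_i(X)t_i(X)^\top$ in this basis tend to zero as $(X,W(s))\to(X^0,W^0(s))$. So $W(s)$ is a positive combination of the $t_i(X)t_i(X)^\top$.
\end{proof}

Finally, call $W^0\in\prod_sL(s)$ \emph{non-resonant} if, for each $s$, no two eigenvalues of the restriction of $W^0(s)$ to $H(s)$ sum to zero and none of them is zero. Such elements are dense in $\prod_sL(s)$. Proposition \ref{anti} describes $\Sigma$ near them.

\section{Criterion for the system of defining equations}\label{S4}

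We prove sufficiency and necessity separately and then combine them. Consider the cone
\[
\K_0:=\{X\in\Sy(p):X(s)\succeq0\ \ \forall s\in S\}.
\]
Its dual consists of the sums $\sum_sW(s)$ with $W\in\W$ and all $W(s)\succeq0$; this set is closed because the trace of the sum bounds each term. Hence $(X,U)\in\C(\K_0)$ if and only if there is $W\in\W$ satisfying \eqref{bil}, \eqref{lin} and
\begin{equation}\label{psd}
X(s)\succeq0,\quad W(s)\succeq0\quad\forall s\in S .
\end{equation}

\begin{theorem}\label{suff}
Let Assumptions j), k) and kk) hold. Then there is $W^0$ with
\begin{equation}\label{W0}
W^0(s)\in\ri\F(s)\ \ \forall s\in S,\qquad\sum_{s\in S}W^0(s)=U^0,
\end{equation}
and for every such $W^0$ the point $z^0=(X^0,W^0)$ satisfies (D1) and (D2). Moreover, $\C=\Lambda=\C(\K_0)$ near $(X^0,U^0)$.
\end{theorem}

\begin{proof}
The existence of $W^0$ follows from j), since $\ri\F=\sum_s\ri\F(s)$ by \cite[Corollary 6.6.2]{Roc}. By Lemma \ref{cp}, $W^0$ is non-resonant. Proposition \ref{anti}\,a),\,b) and Lemma \ref{dim} show that, near $z^0$, the set $\Sigma$ consists of the points
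\begin{equation}\label{bundle}
(X,W)\quad\text{with}\quad X\in\N,\quad W(s)=R_s(X)C_sR_s(X)^\top,\ s\in S,
\end{equation}
where the symmetric matrices $C_s=W(s)_{D(s)}$ are free. So near $z^0$ it is an analytic manifold of dimension
\[
p_*-d+\sum_s\dim L(s)=p_*+\delta .
\]

By Proposition \ref{anti}\,c), the Jacobian of \eqref{bil} at $z^0$ has rank $m-\delta$. Any $m-\delta$ of the equations with independent gradients define, near $z^0$, a manifold of dimension $p_*+\delta$ containing $\Sigma$. The two manifolds coincide near $z^0$, which proves (D1).

All the $G_s$ vanish on $\N$ near $X^0$, so the gradients of their entries are normal to $\N$. By \eqref{grad},
\begin{equation}\label{LX}
\sum_{s\in S}\Sym(\ker X(s))=L_X\quad\text{for $X\in\N$ near $X^0$}.
\end{equation}
Thus $\pi$ maps the vector bundle \eqref{bundle} to $\Lambda$, fixes $X$, and is linear and surjective on each fiber. It is therefore a submersion into $\Lambda$, and in particular an open map.

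Let $(X,W)\in\Sigma$ be close to $z^0$. Then $X\in\M$, so $X\in\K_0$ and, by kk), $X\in\cop$. By Lemma \ref{cp} each $W(s)$ is completely positive, and $X\bullet W(s)=0$ by \eqref{bil}. Hence $\pi(X,W)\in\C\cap\C(\K_0)$. Since $\pi$ is open, $\Lambda\subset\C\cap\C(\K_0)$ near $(X^0,U^0)$. Lemma \ref{moreau} gives $\C=\Lambda=\C(\K_0)$ near this pair, and (D2) follows.
\end{proof}

The hypothesis of the next theorem says that $\M\cap\cop$ is an identifiable set in the sense of \cite{DL}. It is not assumed that $\M$ is a manifold or that it lies in the cone.

\begin{theorem}\label{nec}
Suppose that $X\in\M$ for all $(X,U)\in\C$ close to $(X^0,U^0)$. Then Assumptions j), k) and kk) hold.
\end{theorem}

\begin{proof}
Taylor's formula for the $g_i$ and the boundedness of $\Gamma_1(X)^{-1}$ give a constant $c$ such that
\begin{equation}\label{taylor}
|V\bullet(X'-X)|\le c\,\|V\|\,\|X'-X\|^2\qquad\forall X,X'\in\N,\ \forall V\in L_X .
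\end{equation}
By Lemma \ref{moreau} and the hypothesis, there is $\gamma>0$ such that $c\gamma<1$ and $X'\in\N$ for every $(X',U')\in\C$ with $\|(X'-U')-(X^0-U^0)\|\le3\gamma$.

First we show that
\begin{equation}\label{shift}
\left.\begin{array}{l}(X,U)\in\C,\ \ \|X-X^0\|\le\gamma,\ \ \|U-U^0\|\le\gamma,\\[2pt]
V\in L_X,\ \ \|V\|\le\gamma\end{array}\right\}
\ \Longrightarrow\ (X,U+V)\in\C .
\end{equation}
Take $(X',U')\in\C$ with $X'-U'=X-U-V$. Then $X,X'\in\N$ and $U'-U=X'-X+V$. Using \eqref{taylor}, we get
\[
0\ge-X'\bullet U-X\bullet U'=(X'-X)\bullet(U'-U)\ge(1-c\gamma)\|X'-X\|^2 .
\]
So $X'=X$ and $U'=U+V$, which proves \eqref{shift}. Applied to $(X^0,U^0)$, this shows that $\F$ contains a neighborhood of $U^0$ in $L$. Thus j) holds.

Next we show that $\C\subset\Lambda$ near $(X^0,U^0)$. Otherwise there are pairs $(X_n,U_n)\in\C$ tending to $(X^0,U^0)$ with $X_n\in\N$ and
\[
U_n=A_n+B_n,\qquad A_n\in L_{X_n},\qquad 0\ne B_n\perp L_{X_n}.
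\]
Since $L_{X_n}\to L$ and $U^0\in L$, we have $A_n\to U^0$ and $B_n\to0$. We may assume that $\|X_n-X^0\|$, $\|A_n-U^0\|$ and $\|B_n\|$ are at most $\gamma/2$. Fix $\theta\in(0,1)$ with $\theta(\|U^0\|+\gamma)\le\gamma$.

Suppose that $(X_n,A_n+\beta B_n)\in\C$ and $\|\beta B_n\|\le\gamma/2$. Apply \eqref{shift} with $V=-\theta A_n$ and divide the second component by $1-\theta$. This gives
\[
\Bigl(X_n,\ A_n+\frac{\beta}{1-\theta}B_n\Bigr)\in\C .
\]
Starting from $\beta=1$ and repeating the step, we reach $\beta_n$ such that
\[
(X_n,A_n+\beta_nB_n)\in\C,\qquad\frac\gamma2<\|\beta_nB_n\|\le\frac{\gamma}{2(1-\theta)} .
\]
A limit point $B$ of $\beta_nB_n$ is non-zero and orthogonal to $L$. As $\C$ is closed, $U^0+B\in\F\subset L$, which is impossible.

Lemma \ref{moreau} now yields $\C=\Lambda$ near $(X^0,U^0)$. For $X\in\N$ close to $X^0$, let $U$ be the projection of $U^0$ onto $L_X$. The pair $(X,U)\in\Lambda$ is close to $(X^0,U^0)$, so it lies in $\C$. Hence $X\in\cop$ and, by the hypothesis, $X\in\M$. Thus $\M=\N\subset\cop$ near $X^0$, which gives k) and kk).
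\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For any $(X^0,U^0)\in\C$ the following statements are equivalent:
\begin{itemize}
\item[a)] the pair $(X^0,U^0)$ is regular;
\item[b)] $\rank X(s)=\rank X^0(s)$ for all $s\in S$ and all $(X,U)\in\C$ close to $(X^0,U^0)$;
\item[c)] Assumptions j), k) and kk) hold.
\end{itemize}
In this case a pair $(X,U)$ close to $(X^0,U^0)$ belongs to $\C$ if and only if some $W\in\W$ satisfies \eqref{bil}, \eqref{lin} and \eqref{psd}, and also if and only if it satisfies the $p_*$ independent equations \eqref{rational}.
\end{theorem}

\begin{proof}
By Theorems \ref{suff} and \ref{nec}, only a)$\Rightarrow$b) remains. Let $z^0$ be as in Definition \ref{reg}. By (D1), it has an open neighborhood $\Sigma_0$ in $\Sigma$ that is a connected analytic manifold. We take $\Sigma_0$ so small that (D2) applies and $X\in\mathcal O$ on $\Sigma_0$.

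By Proposition \ref{anti}\,a), the points of $\Sigma$ with $X=X^0$ form the set $\{X^0\}\times\prod_sL(s)$. Hence $\Sigma_0$ contains a point $(X^0,W')$ with $W'$ non-resonant. By Proposition \ref{anti}\,b), the analytic functions $(X,W)\mapsto G_s(X)$ vanish on $\Sigma_0$ near this point, and therefore on all of $\Sigma_0$. Now b) follows from (D2).
\end{proof}

\begin{remark}\label{direct}
If the pair is regular and $\delta=0$, then \eqref{psd} can be omitted, as in \cite[Theorem 4.3]{K}. Indeed, by \eqref{small} in the appendix, every solution of \eqref{bil} with $X$ near $X^0$ has $W(s)\in\Sym(\widetilde H(s,X))$, and these spaces tend to $L(s)$ as $X\to X^0$. When the sum of the $L(s)$ is direct, \eqref{lin} forces $W\to W^0$ as $(X,U)\to(X^0,U^0)$, and (D2) applies.
\end{remark}

Statement b) makes it possible to show that almost all pairs are regular. At almost all pairs the inequalities \eqref{psd} can be avoided as well.

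\begin{theorem}\label{generic}
There is a closed semialgebraic set $\mathcal E\subset\C$ with $\dim\mathcal E\le p_*-1$ such that every $(X^0,U^0)\in\C\setminus\mathcal E$ is regular. Moreover, a pair $(X,U)$ close to such a point belongs to $\C$ if and only if there is $W\in\W$ with
\begin{equation}\label{pure}
X(s)W(s)=0\ \ \forall s\in S,\qquad U=\sum_{s\in S}W(s).
\end{equation}
The set $\C\setminus\mathcal E$ is open and dense in $\C$.
\end{theorem}

\begin{proof}
The semialgebraic map $(X,U)\mapsto(\rank X_I)_{I\subset P}$ takes finitely many values on $\C$. Let $\mathcal E_1$ be the closed set of points at which it is not locally constant. The semialgebraic homeomorphism of Lemma \ref{moreau} takes $\mathcal E_1$ to the union of the boundaries of finitely many semialgebraic subsets of $\Sy(p)$. So $\dim\mathcal E_1<p_*$. Every pair outside $\mathcal E_1$ satisfies Theorem \ref{main}\,b), and hence is regular.

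Next consider the semialgebraic set
\[
\mathcal V:=\Bigl\{(X,U):X\in\Sy(p),\ U\in\sum_{I\subset P}\Sym(\ker X_I)\Bigr\}.
\]
Partition $\Sy(p)$ into finitely many semialgebraic manifolds $\mathcal Y$, on each of which all $\rank X_I$ are constant. Let $X(\ep)$ be a smooth curve in $\mathcal Y$ and $t\in\ker X(0)_I$. Since the rank is constant, $t$ extends to a smooth curve $t(\ep)\in\ker X(\ep)_I$. Differentiating $X(\ep)_It(\ep)=0$ and multiplying by $t^\top$ gives $t^\top\dot X(0)t=0$. So the fiber of $\mathcal V$ over a point of $\mathcal Y$ is normal to $\mathcal Y$ and has dimension at most $p_*-\dim\mathcal Y$. It follows that $\dim\mathcal V\le p_*$.

Therefore the closed set $\mathcal E_2:=\C\cap\overline{\mathcal V\setminus\C}$ has dimension less than $p_*$. Put $\mathcal E=\mathcal E_1\cup\mathcal E_2$. Near a point of $\C\setminus\mathcal E$ we have $\mathcal V\subset\C$, so \eqref{pure} implies $(X,U)\in\C$. The converse follows from Theorem \ref{main}, because \eqref{bil} and \eqref{psd} imply $X(s)W(s)=0$. Finally, $\mathcal E$ has empty interior in $\C$ by Lemma \ref{moreau}.
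\end{proof}

Here is a small example. Let $p\ge3$ and $X^0=e_1\odot e_2$, so that $t^\top X^0t=t_1t_2$. Then $P_*(1)=P\setminus\{1\}$, $P_*(2)=P\setminus\{2\}$ and $r(1)=r(2)=0$. We find $L=\{U:U_{12}=0\}$, $d=p_*-1$ and $\M=\R X^0$. Thus k) and kk) hold, and $(X^0,U^0)$ is regular for each $U^0\in\ri\F$. Assumption jj) fails because $e_3e_3^\top\in L(1)\cap L(2)$, and jjj) fails because $X^0e_3=0$. By Theorem \ref{main}\,b), in every nearby pair of $\C$ the matrix $X$ is a positive multiple of $X^0$. Hence \emph{jj) and jjj) both fail on a non-empty open subset of $\C$}.

\section{Independence of the defining equations}\label{S5}

When $\delta>0$, system \eqref{bil} has redundant equations, and $W$ is not determined by $(X,U)$. Both defects can be removed at once.

\begin{theorem}\label{square}
Let $(X^0,U^0)$ be regular, let $W^0$ satisfy \eqref{W0}, and put $z^0=(X^0,W^0)$. There are a subspace $\W'\subset\W$ of dimension $m-\delta$ containing $W^0$, and a subsystem $\Omega(X,W)=0$ of $m-\delta$ equations of \eqref{bil}, with the following properties. The restriction of $\Omega$ to $\Sy(p)\times\W'$ has a Jacobian of rank $m-\delta$ at $z^0$. The map $\pi$ is an analytic diffeomorphism from a neighborhood of $z^0$ in
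\[
\Sigma':=\{(X,W)\in\Sy(p)\times\W':\Omega(X,W)=0\}
\]
onto a neighborhood of $(X^0,U^0)$ in $\C$.
\end{theorem}

\begin{proof}
Let $\Omega$ consist of any $m-\delta$ equations with independent gradients at $z^0$. By the proof of Theorem \ref{suff}, they define $\Sigma$ near $z^0$. The kernel $T$ of their Jacobian at $z^0$ has dimension $p_*+\delta$, and $\pi$ maps $T$ onto the tangent space of $\C$. By \eqref{bundle}, the kernel of $\pi$ on $T$ is $\{0\}\times Q$, where
\[
Q:=\Bigl\{V\in\prod_sL(s):\sum_sV(s)=0\Bigr\},\qquad\dim Q=\delta .
\]
The matrices $W^0(s)$ are non-zero and positive semidefinite, so $W^0\notin Q$. Let $\W'$ be a complement of $Q$ in $\W$ that contains $W^0$. Then $T':=T\cap(\Sy(p)\times\W')$ is a complement of $\{0\}\times Q$ in $T$, and $\dim T'=p_*$. So the restricted Jacobian has rank $m-\delta$, and $\Sigma'$ is near $z^0$ a manifold with tangent space $T'$. As $\pi$ maps $T'$ bijectively onto the tangent space of $\C$, the inverse function theorem completes the proof.
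\end{proof}

Fix a subspace $\mathcal L\subset\Sy(p)$. For data $(A,C)\in\mathcal L^\perp\times\mathcal L$, consider the problem of minimizing $C\bullet X$ over $(A+\mathcal L)\cap\cop$, and its primal-dual optimality conditions
\begin{equation}\label{opt}
X-A\in\mathcal L,\qquad U-C\in\mathcal L^\perp,\qquad(X,U)\in\C .
\end{equation}
Generic uniqueness and smoothness of solutions are known for general semialgebraic problems \cite{BDL,DIL}. The new part of the next statement is the explicit system.

\begin{corollary}\label{programs}
For Lebesgue almost all $(A,C)$, every solution $(X^0,U^0)$ of \eqref{opt} is regular, and the square system
\begin{equation}\label{newton}
X-A\in\mathcal L,\qquad\sum_sW(s)-C\in\mathcal L^\perp,\qquad\Omega(X,W)=0
\end{equation}
in $(X,W)\in\Sy(p)\times\W'$ has a nonsingular Jacobian at $z^0$. For all nearby data, \eqref{opt} has a unique solution, which is analytic in the data. It is the image under $\pi$ of the solution of \eqref{newton} near $z^0$, and it is also a primal-dual optimal pair of the semidefinite program obtained by replacing $\cop$ with $\K_0$.
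\end{corollary}

\begin{proof}
Let $\Phi(X,U)$ be the pair formed by the projections of $X$ onto $\mathcal L^\perp$ and of $U$ onto $\mathcal L$. The set $\Phi(\mathcal E)$ has dimension less than $p_*$. By Sard's theorem, the critical values of $\Phi$ on the $p_*$-dimensional analytic manifold $\C\setminus\mathcal E$ form a null set. For data outside these two sets, each solution is regular and $\Phi|_{\C}$ is a local diffeomorphism at it. By Theorem \ref{square}, $\Phi\circ\pi$ is then injective on $T'$, which means that the Jacobian of \eqref{newton} is nonsingular.

The remaining statements, except global uniqueness, follow from the implicit function theorem and Theorem \ref{suff}. If $(X,U)$ and $(X',U')$ solve \eqref{opt}, then $(X-X')\bullet(U-U')=0$. Hence $X\bullet U'=X'\bullet U=0$, and the segment joining the two pairs consists of solutions. So an isolated solution is unique.
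\end{proof}

\section{Comments on Assumptions j), k) and kk)}\label{S6}

We begin with Assumption j). It is needed whatever smooth equations are used.

\begin{proposition}\label{jnec}
If $\C$ is a $C^1$ manifold near $(X^0,U^0)$, then j) holds.
\end{proposition}

\begin{proof}
Let $t$ be a zero of $X\in\cop$ with support $I$ and $\|t\|=1$. By \eqref{zero}, $\|X^0_It\|\le\|X-X^0\|$. Let $t'$ be the projection of $t$ onto the polyhedral cone $\R^p_+\cap\ker X^0_I$. Hoffman's error bound \cite{Hof} gives $\|t-t'\|\le c\|X^0_It\|$, with $c$ depending only on $X^0$. Also $\|t'\|\le1$ and $t't'^\top\in\F$. Writing $U$ as a non-negative combination of such matrices $tt^\top$, we obtain
\begin{equation}\label{calm}
\dist(U,\F)\le2c\,\|X-X^0\|\trace U\qquad\forall(X,U)\in\C .
\end{equation}
If j) fails, there is a non-zero $V\in L$ with $V\bullet(U-U^0)\le0$ on $\F$. Then $\dist(U^0+\ep V,\F)=\ep\|V\|$ for $\ep>0$. The tangent space of $\C$ contains $\{0\}\times(\F-U^0)$, and therefore $\{0\}\times L$. So $\C$ contains a curve $(X^0+o(\ep),\,U^0+\ep V+o(\ep))$, which contradicts \eqref{calm}.
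\end{proof}

Although k) is a non-linear condition, it shares the following property with jj).

\begin{proposition}\label{zerosonly}
Assumption k) depends only on the set of zeros of $X^0$.
\end{proposition}

\begin{proof}
Let $X^1\in\cop$ have the same zeros as $X^0$. All matrices $X$ of the segment $[X^0,X^1]$ then have these zeros, and hence the same $P_*(s)$, $H(s)$, $\M$ and $d$. Since $\R^{B(s)}\cap H(s)=\{0\}$, we have $X_{B(s)}\succ0$ and $R_s(X)=R_s(X^0)$ on the segment. By \eqref{grad}, the equations $g_i=0$ define an analytic manifold of dimension $p_*-d$ in a neighborhood of the segment. As in Lemma \ref{dim}, k) holds at either end if and only if all $G_s$ vanish on the component of this manifold that contains the segment.
\end{proof}

We turn to conditions that can be verified by linear algebra. Call $I\subset P$ \emph{critical} if $X^0_I\succeq0$ and $\ker X^0_I$ contains a non-zero non-negative vector.

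\medskip
\emph{Assumption jj$^*$):} there are vectors $\tau(j)$, $j\in J\subset\mathbb N$, and sets $J(s)$ with union $J$, such that $\tau(j)$, $j\in J(s)$, is a basis of $H(s)$ for each $s$, and
\begin{itemize}
\item[1)] the matrices $\tau(i)\odot\tau(j)$, $(i,j)\in\mathcal J$, are linearly independent, where $\mathcal J$ is the set of pairs $i\le j$ lying in a common $J(s)$, each pair being counted once;
\item[2)] $\rank X^0_{I(j)}=r(s)$ whenever $j\in J(s)$, where $I(j):=\bigcap_{\bar s:\,j\in J(\bar s)}P_*(\bar s)$.
\end{itemize}

\emph{Assumption jj$^{**}$):} $\dim H(s)=1$ and $|P_*(s)|\le3$ for all $s\in S$.

\emph{Assumption jjj$^*$):} every critical set is contained in some $P_*(s)$.
\medskip

Assumptions jj$^*$) and jjj$^*$) allow the polytopes of zeros to intersect, which each of jj) and jjj) forbids. Assumption jj$^{**}$) involves no linear independence.

\begin{theorem}\label{check}
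We have jjj)\,$\Rightarrow$\,jjj$^*$)\,$\Rightarrow$\,kk), \ jj)\,$\Rightarrow$\,jj$^*$)\,$\Rightarrow$\,k), and jj$^{**}$)\,$\Rightarrow$\,k). Hence, if jjj$^*$) and one of jj$^*$), jj$^{**}$) hold, then $(X^0,U^0)$ is regular if and only if j) holds.
\end{theorem}

\begin{proof}
Assume jjj). Let $I$ be critical and let $t\in\ker X^0_I$ be non-zero and non-negative. Then $t$ is a zero, supported in some $P_*(s)$. Since $(X^0t)_k=0$ for $k\in I$, we get $I\subset P_*(s)$. This is jjj$^*$).

Assume jjj$^*$), and let $X\in\M$ be close to $X^0$. If $X\notin\cop$, Proposition \ref{critical} gives $t$ with $t^\top Xt<0$ whose support is critical, and so lies in some $P_*(s)$. This contradicts $X(s)\succeq0$. Thus kk) holds.

Under jj), take any bases of the $H(s)$ and index them by disjoint sets $J(s)$. This gives jj$^*$).

Assume jj$^*$). The matrices in 1) form a basis of $L$, so $|\mathcal J|=d$. Choose $B_j\subset I(j)$ with $X^0_{B_j}\succ0$ and $|B_j|=\rank X^0_{I(j)}$. For $X$ near $X^0$, let $\tau(j,X)$ be the vector of $\tau(j)+\R^{B_j}$ for which $X\tau(j,X)$ vanishes on $B_j$. It lies in $\R^{I(j)}$, and $\tau(j,X^0)=\tau(j)$. Put
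\[
\varphi_{ij}(X):=\tau(i,X)^\top X\tau(j,X),\qquad(i,j)\in\mathcal J .
\]
If $i,j\in J(s)$, the derivatives of both vectors lie in $\R^{P_*(s)}$, while $X^0\tau(i)$ and $X^0\tau(j)$ vanish on $P_*(s)$. So $\nabla\varphi_{ij}(X^0)=\tau(i)\odot\tau(j)$.

If $G_s(X)=0$ and $j\in J(s)$, then by 2) the rows of $X(s)$ indexed by $B_j$ span its row space, and so $\tau(j,X)\in\ker X(s)$. Thus, near $X^0$,
\[
\{X:G_s(X)=0\}\subset\{X:\varphi_{ij}(X)=0\ \ \forall i,j\in J(s),\ i\le j\}.
\]
Both sets are manifolds of codimension $\dim L(s)$, so they coincide near $X^0$. Hence $\M$ is locally given by the $d$ equations $\varphi_{ij}=0$, $(i,j)\in\mathcal J$, whose gradients are independent. This proves k).

Finally, assume jj$^{**}$). If $|P_*(s)|\ge2$, the diagonal of $X^0(s)$ is positive, since $H(s)$ contains no vector $e_k$. For distinct $k,q$ in a common $P_*(s)$, put $\kappa_{kq}=X_{kq}/\sqrt{X_{kk}X_{qq}}$. Replace the coordinate $X_{kq}$ by $\kappa_{kq}$ if $\{k,q\}$ is one of the sets $P_*(s)$, and by $\arccos\kappa_{kq}$ if it lies in a three-element set $P_*(s)$. By maximality these cases exclude each other. By Proposition \ref{angles}, this is an analytic change of coordinates near $X^0$. In the new coordinates each hypersurface $\{G_s=0\}$ is an affine hyperplane: its equation says that $X_{kk}=0$, that $\kappa_{kq}=-1$, or that three angles make a full turn. Hence their intersection $\M$ is a manifold, with tangent space $\bigcap_sL(s)^\perp=L^\perp$ at $X^0$. This gives k).
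\end{proof}

Theorem \ref{check}, Remark \ref{direct} and Theorem \ref{square} contain the description and the independence statement obtained in \cite{K} under j)--jjj). The following examples show what has been gained and where the limits lie.

\medskip
\noindent\emph{The Horn matrix.} Let $p=5$, take indices modulo $5$, and let $X^0$ have entries $-1$ at the positions $(i,i\pm1)$ and $1$ elsewhere. This matrix is copositive \cite{HN}. A critical set must contain two consecutive indices. Its submatrix is positive semidefinite with entries $\pm1$, and so has rank one; this excludes every triple $\{i,i+1,i+3\}$. Hence each critical set lies in a set $\{s-1,s,s+1\}$, which is the support of the zero $e_{s-1}+2e_s+e_{s+1}$. So these are the sets $P_*(s)$, we have $r(s)=1$, and jjj$^*$) holds.

The vectors $\tau(j)=e_j+e_{j+1}$ form a basis of $\R^5$. With $J(s)=\{s-1,s\}$ we have $I(j)=\{j,j+1\}$ and $\rank X^0_{I(j)}=1$, so jj$^*$) holds. Thus every pair with $U^0\in\ri\F$ is regular. Here $d=10$ and $\delta=5$, and both jj) and jjj) fail.

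\medskip
\noindent\emph{Exponentially many zeros on an open set.} Let $p=\nu n$ with $\nu\ge2$ and $n\ge3$. Split $P$ into parts $Q_1,\dots,Q_n$ of size $\nu$, put $\sigma_a=\sum_{k\in Q_a}t_k$, and define $X^0$ by
\[
t^\top X^0t=\sum_{a<b}(\sigma_a-\sigma_b)^2+2\sum_a\ \sum_{k,q\in Q_a,\ k<q}t_kt_q .
\]
The sets $P_*(s)$ are the $\nu^n$ transversals of the partition, and $H(s)$ is spanned by the indicator vector $t(s)$ of $P_*(s)$. Assumption jjj) holds, since $(X^0t(s))_k=1$ for $k\notin P_*(s)$. Let us prove k).

Fix a base transversal, and call the number of parts in which a transversal differs from it the level of that transversal. There are
\[
d_0=1+n(\nu-1)+\binom n2(\nu-1)^2<\nu^n
\]
transversals of level at most two. Their matrices $t(s)t(s)^\top$ are independent. Indeed, each one of level two has a non-zero off-diagonal entry shared with no other. After these are removed, each one of level one has such a diagonal entry.

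We claim that, for $X$ near $X^0$, the singularity of these $d_0$ blocks $X(s)$ implies the singularity of all blocks. We use induction on the level. Given a transversal of level at least three, choose three parts where it differs from the base, and let $B$ be the set of its other $n-3$ elements. In each chosen part take either its element or the base element. This gives eight triples on six indices. Together with $B$ they form the given transversal and seven transversals of lower level.

The matrix $X_B$ is positive definite. Let $Y$ be its Schur complement on the six indices. Each of the eight blocks is singular exactly when the corresponding $3\times3$ principal submatrix of $Y$ is singular. At $X=X^0$ these submatrices are positive semidefinite, with kernel spanned by $(1,1,1)^\top$. By Proposition \ref{angles}, singularity means that the three angles of the triple make a full turn. Give each triple the sign $(-1)^i$, where $i$ is its number of base elements. Every angle occurs in two triples of opposite signs, so the signed sum of the eight angle sums is zero. The signs also sum to zero. Hence, if seven of the angle sums are full turns, so is the eighth. This proves the claim.

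So $\dim_{X^0}\M=p_*-d_0\ge p_*-d$, and Lemma \ref{dim} gives $d=d_0$ and k). Every pair with $U^0\in\ri\F$ is therefore regular. In each nearby pair of $\C$ we have $X\in\M$, and by Proposition \ref{critical} every zero of $X$ is supported in a transversal. Thus $X$ has exactly $\nu^n$ normalized zeros $t$, while by \eqref{LX} the matrices $tt^\top$ span a space of dimension $d_0$. So jj) fails throughout a neighborhood. For $\nu=3$ the number of zeros is $3^{p/3}$.

\medskip
\noindent\emph{Violation of Assumption k).} Assumption jj) cannot simply be deleted. Let $p=7$ and
\begin{gather*}
t^\top X^0t=\Bigl\|\sum_kt_kv_k\Bigr\|^2+2(t_1t_2+t_3t_4+t_5t_6+t_5t_7),\\
v_1=v_2=(1,0,0),\quad v_3=v_4=(0,1,0),\\
v_5=(-1,-1,0),\quad v_6=(-1,-1,1),\quad v_7=(-1,-1,-1).
\end{gather*}
Up to scaling, the zeros are the eight vectors $t=a+b+c$ with $a\in\{e_1,e_2\}$, $b\in\{e_3,e_4\}$ and $c\in\{e_5,(e_6+e_7)/2\}$. Assumption jjj) holds. The alternating sum of the eight matrices $tt^\top$ vanishes, being a third difference of a quadratic map. Let $\bar t=e_2+e_4+e_5$, and let $U^0$ be the sum of the seven matrices $tt^\top$ with $t\ne\bar t$. Adding a small multiple of the relation writes $U^0$ as a positive combination of all eight. So j) holds.

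Now replace $v_2$ by $(\cos\ep,0,\sin\ep)$ and $v_4$ by $(0,\cos\ep,-\sin\ep)$. Obtain the symmetric matrix $X(\ep)$ from $X^0$ by putting the new inner products at the positions $(2,4)$, $(2,6)$, $(2,7)$, $(4,6)$, $(4,7)$ and their transposes. The four blocks of order four are Gram matrices of vectors in $\R^3$, and so remain singular. The blocks on $\{1,3,5\}$, $\{2,3,5\}$ and $\{1,4,5\}$ do not change. Using kernel vectors of these seven blocks, and $W(s)=0$ for the eighth, we solve \eqref{bil} and \eqref{lin} with $U(\ep)\to U^0$. However,
\[
\bar t^\top X(\ep)\bar t=-2\sin^2\ep<0
\]
for small $\ep\ne0$, so $X(\ep)$ is not copositive. If the $g_i$ are selected from the seven blocks, then $X(\ep)\in\N\setminus\M$. Thus k) fails, although j) and kk) hold.

\medskip
\noindent\emph{Violation of Assumption kk).} The matrix $X^0=e_1e_1^\top$ with $p=3$, considered in \cite[Section 6]{K}, has the single maximal support $\{2,3\}$. So it satisfies jj), and hence k). For $\ep>0$ the matrix $X^0-\ep\,e_1\odot e_2$ lies in $\M$ and is not copositive, so kk) fails.

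\medskip
\noindent\emph{A smooth point that is not regular.} Let $p=4$, $t^\top X^0t=(t_2-t_3)^2+2(t_2+t_3)t_4$ and $U^0\in\ri\F$. Then $P_*(1)=\{1,2,3\}$, $P_*(2)=\{1,4\}$,
\[
H(1)=\spn\{e_1,e_2+e_3\},\qquad H(2)=\spn\{e_1,e_4\},\qquad d=5 .
\]
The set $\M$ is given by $X_{11}=X_{12}=X_{13}=X_{14}=X_{44}=0$ and $X_{22}X_{33}=X_{23}^2$. Its dimension is $4<p_*-d$, so the pair is not regular. Part 1) of jj$^*$) holds for the displayed bases, which shows that part 2) cannot be omitted.

On the other hand, $\mathcal{CP}(4)$ consists of the positive semidefinite matrices with non-negative entries \cite{MM}. The kernel of $U^0$ is spanned by $a=e_2-e_3$, and its only zero entries are at $(2,4)$, $(3,4)$ and their transposes. So near $U^0$ the cone $\mathcal{CP}(4)$ is given by $\det U\ge0$, $U_{24}\ge0$, $U_{34}\ge0$. At $U^0$ the three gradients are positive multiples of $aa^\top$, $e_2\odot e_4$ and $e_3\odot e_4$. They are independent, and $X^0$ is a positive combination of them. Hence near $(X^0,U^0)$ the set $\C$ consists of the pairs for which all three constraints are active at $U$ and $X$ lies in the span of their gradients. This is an analytic manifold.

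\section{Conclusion}

We have characterized the pairs at which the bi-linear system of \cite{K} describes the copositive complementarity set and reduces to independent equations. They include all pairs outside a set of codimension at least one. Near each of them the set coincides with the complementarity set of an explicit cone defined by semidefinite constraints.

Two questions remain. Assumptions k) and kk) are local conditions on an algebraic set, and our tests by linear algebra are only sufficient for them. Also, the criterion concerns system \eqref{bil}, and the last example shows that $\C$ can be smooth at a pair that is not regular. Such pairs satisfy j) and lie in the exceptional set $\mathcal E$, but we have not classified them.

\appendix
\section{Proofs of technical propositions}

Part c) of the first proposition extends \cite[Proposition 5.1]{K}, where $\delta=0$.

\begin{proposition}\label{anti}
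a) Let $X\in\M$ be close to $X^0$. Then $(X,W)\in\Sigma$ if and only if $W(s)\in\Sym(\ker X(s))$ for all $s\in S$.

b) If $W^0$ is non-resonant, then $X\in\M$ for all $(X,W)\in\Sigma$ close to $(X^0,W^0)$.

c) If $W^0$ is non-resonant, then the Jacobian of \eqref{bil} at $(X^0,W^0)$ has rank $m-\delta$.
\end{proposition}

\begin{proof}
In an orthonormal eigenbasis of a symmetric matrix $A$ with eigenvalues $\xi_a$, the equation $AY+YA=0$ reads
\begin{equation}\label{eig}
(\xi_a+\xi_b)Y_{ab}=0\quad\text{for all }a,b .
\end{equation}
Statement a) follows, because $X(s)\succeq0$.

For any $X$ near $X^0$, exactly $\dim H(s)$ eigenvalues of $X(s)$ are close to zero, and the others exceed a fixed positive number. Let $\widetilde H(s,X)$ be the invariant subspace of the former. It tends to $H(s)$ as $X\to X^0$. By \eqref{eig},
\begin{equation}\label{small}
(X,W)\in\Sigma\ \Longrightarrow\ W(s)\in\Sym(\widetilde H(s,X))\quad\forall s\in S .
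\end{equation}
So $X(s)$ and $W(s)$ restrict to anticommuting operators on $\widetilde H(s,X)$. If $(X,W)$ is close to $(X^0,W^0)$, the eigenvalues $\omega_a$ of the restriction of $W(s)$ satisfy $\omega_a+\omega_b\ne0$ for all $a,b$. Applying \eqref{eig} with this restriction as $A$, we see that $X(s)$ vanishes on $\widetilde H(s,X)$. This proves b).

A vector $(\Delta,V)$ is in the kernel of the Jacobian if and only if, for all $s$,
\[
\Delta(s)W^0(s)+W^0(s)\Delta(s)+X^0(s)V(s)+V(s)X^0(s)=0 .
\]
Split $\R^{P_*(s)}$ into $H(s)$ and its orthogonal complement, labelled $0$ and $1$. Then $X^0(s)=0\oplus A$ with $A\succ0$, and $W^0(s)=C\oplus0$. The equation becomes
\[
\Delta_{00}C+C\Delta_{00}=0,\qquad\Delta_{10}C+AV_{10}=0,\qquad AV_{11}+V_{11}A=0 .
\]
By \eqref{eig}, the first relation means $\Delta_{00}=0$, that is, $\Delta\perp L(s)$. The other two determine $V_{10}$ and $V_{11}$, while $V_{00}$ is free. So the kernel has dimension $p_*-d+\sum_s\dim L(s)=p_*+\delta$, and the rank is $m-\delta$.
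\end{proof}

\begin{proposition}\label{critical}
Let $X\in\Sy(p)$ be close to $X^0$, and let $t$ minimize $t^\top Xt$ over $\{t\in\R^p_+:\|t\|=1\}$. If the minimum $\mu$ is non-positive, then $\supp(t)$ is critical.
\end{proposition}

\begin{proof}
Put $I=\supp(t)$. The vector $t$ is a local minimizer of the form on the unit sphere of $\R^I$. The first and second order conditions show that $X_It=\mu t$ and that $\mu$ is the least eigenvalue of $X_I$. Since $X^0$ is copositive, $-\|X-X^0\|\le\mu\le0$.

If the statement were false, there would be a sequence $X_n\to X^0$ with such minimizers $t_n\to t^*$, all having the same non-critical support $I$. Passing to the limit gives $X^0_I\succeq0$ and $X^0_It^*=0$, where $t^*\ge0$ and $\|t^*\|=1$. So $I$ is critical, a contradiction.
\end{proof}

The last proposition is classical. Angles were used as parameters for copositive matrices by Hildebrand \cite{H12}.

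\begin{proposition}\label{angles}
Let $Y^0\in\Sy(3)$ be positive semidefinite, with kernel spanned by a positive vector. For $Y$ near $Y^0$, the angles $\theta_{kq}=\arccos\bigl(Y_{kq}/\sqrt{Y_{kk}Y_{qq}}\bigr)$, $k<q$, lie in $(0,\pi)$. The matrix $Y$ is singular if and only if they make a full turn, that is, $\theta_{12}+\theta_{13}+\theta_{23}=2\pi$.
\end{proposition}

\begin{proof}
The matrix $Y^0$ is the Gram matrix of three pairwise independent vectors in the plane with a vanishing positive combination. So its angles lie in $(0,\pi)$ and sum to $2\pi$. With $\sigma=(\theta_{12}+\theta_{13}+\theta_{23})/2$ we have the identity
\[
\det Y=4\,Y_{11}Y_{22}Y_{33}\,\sin\sigma\,\sin(\sigma-\theta_{12})\sin(\sigma-\theta_{13})\sin(\sigma-\theta_{23}).
\]
Near $Y^0$ the number $\sigma$ is close to $\pi$, and all factors other than $\sin\sigma$ are positive. The statement follows.
\end{proof}

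\end{document}
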